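# Two-stage Chance-constrained Lot-sizing with Free Scenario Selection: Convex Hull and a Sharp Crossing Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A production plan with a joint service level must determine both when to produce and which demand scenarios to serve. For the two-stage version of this problem, Zhang, Gao and Ahmed described the convex hull when the served scenarios are fixed and the costs satisfy a strengthened Wagner–Whitin condition. They left open the efficient solution of the problem when the number $m$ of scenarios varies. We give an exact extended formulation in which the selection is free and no Wagner–Whitin condition is needed, provided that the cumulative demands of any two free scenarios cross at most twice. Its size is polynomial for equiprobable scenarios and pseudopolynomial otherwise. Two crossings is the limit: with three, the problem is strongly NP-hard and the convex hull can require $2^{\Omega(m/\log m)}$ inequalities in every extended formulation. An arbitrary instance reduces to $2^\tau$ tractable subproblems, where $\tau$ is the least number of scenarios whose removal restores the crossing condition. The base 2 is optimal under the strong exponential time hypothesis.

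## 1. Introduction

Lot-sizing balances setup, production and holding costs over a finite horizon. The deterministic uncapacitated problem was solved by Wagner and Whitin (1958), and its convex hull was described by Barany et al. (1984). Pochet and Wolsey (1994) found simpler integral polyhedra for Wagner–Whitin costs.

When demands are random, one may require only that all of them are met with probability at least $1-\varepsilon$. Liu and Küçükyavuz (2018) give facets for the resulting static model. Zhang, Gao and Ahmed (2019) introduce a two-stage stochastic lot-sizing problem with a chance constraint in the second stage (SLSCC). Their Theorem 1 gives an integral polyhedron for each fixed set $S$ of served scenarios, which solves that subproblem under a strengthened Wagner–Whitin condition. Their branch-and-bound algorithm for choosing $S$ is bounded by $2^m$ iterations. Zhang, Gao and Luedtke (2023) continue this work with new valid inequalities and mixed-integer formulations. To our knowledge, these studies give neither the convex hull with free scenario selection nor a polynomial algorithm when both the horizon and $m$ vary.

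In general chance-constrained programming, Luedtke et al. (2010) prove NP-hardness for random right-hand sides and strengthen the formulation by quantiles. Küçükyavuz (2012) gives a compact exact formulation for one row with equiprobable scenarios. Kılınç-Karzan et al. (2022) describe convex hulls for several rows, under suitable conditions, when the probability constraint is replaced by quantile cuts. We keep all rows, the probability constraint and the setup variables together.

Our method comes from the study of curves that cross at most twice. The corresponding set systems are called ABAB-free (Ackerman et al. 2020) or chord separated (Galashin 2018), and Galashin's purity theorem is our main external tool. The recursion we derive from it was suggested by the sweeping of curves (Snoeyink and Hershberger 1991) and by outerplanar supports (Raman and Singh 2025). The closest algorithms we know are those of Chlamtáč et al. (2018) for minimum unions of intervals and of Constantinescu and Wattenhofer (2022) for two-crossing elections.

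Section 2 states the model. Section 3.1 describes the extreme production plans and the structure of two-crossing scenarios. Section 3.2 proves the convex hull theorem, in which a fixed selection is the special case with no free scenario. Section 3.3 treats three crossings. Section 4 gives an algorithm for arbitrary instances and a matching conditional lower bound. The longer proofs are in the Appendix.

## 2. Mathematical Formulation

Write $[a,b]=\{a,\dots,b\}$ for integers $a,b$. Let $N=[1,T]$ be the set of periods and $\Omega=[1,m]$ the set of scenarios. Scenario $j$ has demands $d_{ji}\ge0$, which do not depend on $j$ in the first stage $i\le p$. Its probability is $p_j=w_j/W$, where the weights $w_j$ are positive integers with sum $W$. Let $0\le\varepsilon<1$ and $K=\lfloor\varepsilon W\rfloor$. All data are rational, and the production, setup and holding costs $\alpha_i,\beta_i,h_i$ are nonnegative.

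The variables $x_i$ and $y_i$ are the production and the setup in period $i$. Scenario $j$ is *retained* if $z_j=0$ and *discarded* if $z_j=1$. Put

$$X_i=\sum_{t=1}^i x_t,\qquad D_{ji}=\sum_{t=1}^i d_{jt},\qquad M_i=\max_{j\in\Omega}\,(D_{jT}-D_{j,i-1}).$$

Then SLSCC is

$$\min\ \sum_{i=1}^T(\alpha_ix_i+\beta_iy_i)+\sum_{i=1}^p h_i(X_i-D_{1i})+\sum_{i=p+1}^T h_i\sigma_i$$

subject to

$$X_i\ge D_{ji}(1-z_j),\qquad i\in N,\ j\in\Omega,\tag{1}$$

$$\sum_{j\in\Omega}w_jz_j\le K,\qquad z\in\{0,1\}^m,\tag{2}$$

$$0\le x_i\le M_iy_i,\quad y_i\in\{0,1\},\qquad i\in N,\tag{3}$$

$$\sigma_i\ge\sum_{j\in\Omega}p_j(1-z_j)(X_i-D_{ji}),\qquad i\in[p+1,T].\tag{4}$$

**Remark 1.** This is the model of Zhang et al. (2019). Their second-stage inventories $s_{ji}$ enter the objective only through $\sigma_i=\sum_jp_js_{ji}$, so we use these sums as variables. Discarded scenarios pay no holding cost. Corollary 1 treats the convention of Liu and Küçükyavuz (2018), in which they do.

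A *partial selection* $\mathcal C=(J_0,J_1)$ consists of disjoint subsets of $\Omega$ with $\sum_{j\in J_1}w_j\le K$. The *$\mathcal C$-subproblem* fixes $z_j=0$ on $J_0$ and $z_j=1$ on $J_1$. Its feasible set is $Z(\mathcal C)$, and the scenarios in $F=\Omega\setminus(J_0\cup J_1)$ are *free*. The whole problem has $F=\Omega$ and feasible set $Z$. The $S$-subproblem of Zhang et al. has $J_0=S$ and $F=\emptyset$.

Let $\kappa$ be the largest number of scenarios that (2) allows us to discard. For equiprobable scenarios we take $w_j=1$, so that $K=\kappa$. Define the quantiles and the sets of levels

$$\ell_i=\min\Big\{q:\sum_{j:\,D_{ji}>q}w_j\le K\Big\},\qquad \Lambda_i=\{D_{ji}:j\in\Omega,\ D_{ji}\ge\ell_i\}.$$

At most $\kappa$ scenarios exceed $\ell_i$, so $|\Lambda_i|\le\kappa+1$. If $z$ satisfies (2), then $\max\{D_{ji}:z_j=0\}\in\Lambda_i$.

## 3. Extreme Point Condition and New Formulation

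We first represent extreme production plans by staircases and then decompose a staircase recursively. The difficulty is that a scenario may be violated in many separate periods, while its probability must be counted only once.

### 3.1. Staircases and Crossings

The number of *crossings* of scenarios $j$ and $k$ is the number of sign changes, after zeros are deleted, in the sequence

$$\max\{D_{ji},\ell_i\}-\max\{D_{ki},\ell_i\},\qquad i=1,\dots,T.\tag{5}$$

**Assumption 1 (Two-crossing condition).** Any two free scenarios cross at most twice.

Neither taking partial sums nor truncating at $\ell_i$ increases the number of sign changes. It therefore suffices that $d_{ji}-d_{ki}$ changes sign at most twice. For arbitrary seasonal data $\mu_i$ and $g_i>0$, this covers the following second-stage demands with any number of scenarios.

- A random level, trend and curvature: $d_{ji}=\mu_i+g_i(a_j+b_ji+c_ji^2)$.
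- A random level with one surge of random size $b_j\ge0$ and date $t_j$: $d_{ji}=\mu_i+g_ia_j+b_j\mathbf 1[i=t_j]$.

Demands sampled independently in each period will usually violate the assumption. Section 4 applies to such instances.

Let $o=(0,0)$ and $\omega=(T+1,0)$. Order the set of *points*

$$\Pi=\{o,\omega\}\cup\{(i,q):i\in N,\ q\in\Lambda_i\}$$

lexicographically, and put $n=|\Pi|\le(\kappa+1)T+2$. The points lying below scenario $j$ form the set

$$A_j=\{(i,q)\in\Pi:i\in N,\ q<D_{ji}\}.$$

A pair $a=(i,q)$, $b=(i',q')$ is a *step* if

$$i<i'\le T,\qquad 0\le q'-q\le M_{i+1},\qquad q'\ge D_{ji'}\quad(j\in J_0).$$

A *plan* for this step makes the following independent choices.

- The pair $(x_{i+1},y_{i+1})$ is $(q'-q,1)$ or $(M_{i+1},1)$. It may also be $(0,0)$ if $q'=q$.
- For $t\in[i+2,i']$, the pair $(x_t,y_t)$ is $(0,0)$, $(0,1)$ or $(M_t,1)$.

Each pair $((T,q),\omega)$ is also a step, with an empty plan. A *staircase* is a sequence of points from $o$ to $\omega$ in which consecutive points form steps. A vector $(x,y)$ *follows* the staircase if it consists of one plan for each step.

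**Proposition 1.** *Let $z$ satisfy (2) and agree with $\mathcal C$.*

*(a) If $(x,y)$ follows a staircase that is disjoint from $A_j$ for every retained $j\in F$, then (1) and (3) hold.*

*(b) If $y$ is binary and $x$ is a vertex of the polytope defined by (1) and (3) for this $(y,z)$, then $(x,y)$ follows such a staircase.*

Two subsets $A,A'$ of $\Pi$ are *chord separated* if no four points $v_1<v_2<v_3<v_4$ lie alternately in $A\setminus A'$ and $A'\setminus A$. If $(i,q)\in A_j\setminus A_k$, then $D_{ji}>q\ge\max\{D_{ki},\ell_i\}$, so (5) is positive in period $i$. Four alternating points would thus give three crossings. Hence, under Assumption 1, the sets $A_j$ with $j\in F$ are pairwise chord separated.

Let $\langle a,b\rangle$ be the set of points strictly between $a$ and $b$. A *final segment* of a linear order is a subset, possibly empty, that contains all successors of its elements.

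**Proposition 2.** *Under Assumption 1, one can compute in polynomial time a linear order $\prec_{ab}$ on each set $\langle a,b\rangle$ with the following properties. For $a<u<b$, put*

$$L^-=\{v\in\langle a,u\rangle:u\prec_{ab}v\},\qquad L^+=\{v\in\langle u,b\rangle:u\prec_{ab}v\}.$$

*(i) $L^-$ is a final segment of $\prec_{au}$, and $L^+$ is a final segment of $\prec_{ub}$.*

*(ii) Let $j\in F$. If $A_j$ avoids $a,u$ and meets $L^-$, then it avoids $L^+\cup\{b\}$. If it avoids $u,b$ and meets $L^+$, then it avoids $L^-\cup\{a\}$.*

Property (ii) will send each undecided scenario to only one side of $u$. Property (i) will keep the number of subproblems polynomial.

### 3.2. Description of the $\mathcal C$-subproblem

All vectors below lie in the $(x,y,z)$-space, unspecified coordinates are zero, and sums of sets are Minkowski sums. Let $E(a,b)$ be the set of plans of the step $(a,b)$, and let $E(a,b)=\emptyset$ if $(a,b)$ is not a step. For $R\subseteq\Omega$, let $B(R)$ be the set of vectors with $z_j\in\{0,1\}$ for $j\in R$. Let $\chi(R)$ be the vector with $z_j=1$ for $j\in R$.

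A *state* is a triple $(a,b,L)$, where $a<b$ and $L$ is a final segment of $\prec_{ab}$. There are $O(n^3)$ states. A state decides the scenarios in

$$G(a,b,L)=\{j\in F:\ a,b\notin A_j,\ A_j\cap L\ne\emptyset\}.$$

For $C\subseteq L$, write $\{a\}\cup C\cup\{b\}=\{c_0<\dots<c_{r+1}\}$. With $G=G(a,b,L)$, define

$$Y(a,b,L)=\bigcup_{C\subseteq L}\Big(\sum_{l=0}^rE(c_l,c_{l+1})+\{z\in B(G):z_j=1\text{ if }j\in G,\ A_j\cap C\ne\emptyset\}\Big).\tag{6}$$

**Proposition 3.** *Under Assumption 1, $Y(a,b,\emptyset)=E(a,b)$. If $L\ne\emptyset$, let $u$ be its first element in $\prec_{ab}$, let $L^-,L^+$ be as in Proposition 2, and put*

$$H=\{j\in G:u\in A_j\},\qquad R=\{j\in G:A_j\cap L=\{u\}\}.$$

*Then*

$$Y(a,b,L)=\big[B(R)+Y(a,b,L\setminus\{u\})\big]\ \cup\ \big[\chi(H)+Y(a,u,L^-)+Y(u,b,L^+)\big].\tag{7}$$

*Proof.* The first claim is immediate. By Proposition 2(i), all triples in (7) are states. We split the union (6) according to whether $u\in C$.

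Suppose $u\notin C$. The set $G$ is the disjoint union of $R$ and $G(a,b,L\setminus\{u\})$. For $j\in R$ we have $A_j\cap C=\emptyset$, so $z_j$ is unrestricted. These sets $C$ give exactly the first bracket.

Suppose $u\in C$. Then $C=C^-\cup\{u\}\cup C^+$ with arbitrary $C^-\subseteq L^-$ and $C^+\subseteq L^+$. Put $G^-=G(a,u,L^-)$ and $G^+=G(u,b,L^+)$.

If $j\in G^-$, then $A_j$ avoids $L^+\cup\{b\}$ by Proposition 2(ii). Hence $j\in G\setminus H$ and $j\notin G^+$, and $A_j$ meets $C$ exactly when it meets $C^-$. The symmetric statements hold for $G^+$. Conversely, if $j\in G\setminus H$, then $A_j$ avoids $a,u,b$ and meets $L^-$ or $L^+$, so $j\in G^-\cup G^+$.

Thus $H,G^-,G^+$ partition $G$. The scenarios in $H$ must be discarded, and the remaining choices on the two sides of $u$ are independent. This gives exactly the second bracket. ∎

Now define

$$Y=\chi(J_1)+B(\{j\in F:A_j=\emptyset\})+Y(o,\omega,\langle o,\omega\rangle).\tag{8}$$

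The *weight* of a vector is $\sum_jw_jz_j$. Let $Y_k$ consist of the vectors of weight $k$ in $Y$, and let $\mathcal K=\{k\in[0,K]:Y_k\ne\emptyset\}$. By Proposition 1, for $k\in[0,K]$,

$$\operatorname{conv}Y_k=\operatorname{conv}\{(x,y,z)\text{ of weight }k:\ (1)\text{–}(3)\text{ hold and }z\text{ agrees with }\mathcal C\}.\tag{9}$$

We turn the recursion into a linear system by the method of Martin et al. (1990). Introduce intermediate sets so that each $B(\cdot)$ is added one scenario at a time and each $E(a,b)$ is built one period at a time. For fixed $(a,b)$, the sets $R$ in (7) are disjoint. Since $T\le n$, there are $O(n^3+n^2m)$ sets in total.

Next split every set by weight, keeping the weights $0,\dots,K$. Call the nonempty parts *items*, and distinguish them by their indices. Each item is a union of sets of the form

$$g_e+\sum_{I\in\operatorname{tail}(e)}I,$$

one for each *rule* $e$ whose *head* is that item. Here $g_e$ is a fixed vector and $\operatorname{tail}(e)$ contains at most two items. The dependence among items is acyclic. Only the second bracket of (7) produces rules with two tails, so the number of rules is $O(n^3(K+1)^2+n^2m(K+1))$.

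Let $Q(\mathcal C)$ be the polyhedron defined by

$$\sum_{e:\,\operatorname{head}(e)=I}\lambda_e^k-\sum_{e:\,I\in\operatorname{tail}(e)}\lambda_e^k=\theta_k\,\mathbf 1[I=Y_k],\qquad I\text{ an item},\ k\in\mathcal K,\tag{10}$$

$$(x^k,y^k,z^k)=\sum_e\lambda_e^kg_e,\qquad\lambda^k\ge0,\quad\theta_k\ge0,\qquad k\in\mathcal K,\tag{11}$$

$$(x,y,z)=\sum_{k\in\mathcal K}(x^k,y^k,z^k),\qquad\sum_{k\in\mathcal K}\theta_k=1,\tag{12}$$

$$\sigma_i\ge\sum_{k\in\mathcal K}\Big(1-\frac kW\Big)\sum_{t=1}^ix_t^k-\sum_{j\in\Omega}p_jD_{ji}(1-z_j),\qquad i\in[p+1,T].\tag{13}$$

**Theorem 1.** *Under Assumption 1,*

$$\operatorname{Proj}_{(x,y,z,\sigma)}Q(\mathcal C)=\operatorname{conv}Z(\mathcal C).$$

*The system has $O(n^3(K+1)^3+n^2m(K+1)^2)$ variables and constraints. It can be constructed, and the $\mathcal C$-subproblem solved, in time polynomial in the input length and $K$. For equiprobable scenarios with $\kappa\ge1$, its size is $O(\kappa^6T^3+m\kappa^4T^2)$.*

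*Proof.* Fix $k\in\mathcal K$ and a vector $c$. For each item $I$, let $\varphi(I)=\min\{c^\top g:g\in I\}$. Then

$$\varphi(I)=\min_{e:\,\operatorname{head}(e)=I}\Big(c^\top g_e+\sum_{I'\in\operatorname{tail}(e)}\varphi(I')\Big).\tag{14}$$

Every solution of (10)–(11) therefore satisfies

$$c^\top(x^k,y^k,z^k)\ \ge\ \sum_e\lambda_e^k\Big(\varphi(\operatorname{head}(e))-\sum_{I'\in\operatorname{tail}(e)}\varphi(I')\Big)=\theta_k\varphi(Y_k).$$

As $c$ is arbitrary, $(x^k,y^k,z^k)\in\theta_k\operatorname{conv}Y_k$. Conversely, each vector of $Y_k$ is generated by a finite tree of rules. Counting the uses of each rule gives a solution with $\theta_k=1$. Hence (10)–(11) describe exactly $\theta_k\operatorname{conv}Y_k$.

On vectors of weight $k$, constraint (4) is the linear inequality

$$\sigma_i\ge(1-k/W)X_i-\sum_jp_jD_{ji}(1-z_j).$$

By (9), these inequalities and the condition $(x,y,z)\in\operatorname{conv}Y_k$ describe the convex hull of the part of $Z(\mathcal C)$ of weight $k$. These polyhedra have a common recession cone, the nonnegative orthant in $\sigma$. System (10)–(13) describes their convex combinations, as in Balas (1998), and so projects onto $\operatorname{conv}Z(\mathcal C)$.

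The size bound follows by taking at most $K+1$ copies of the rules, and the construction time follows from Proposition 2. Finally, with (4) at equality, the objective is affine in $(x,y,z)$ for each $k$. Recursion (14) then finds an optimal solution. ∎

**Remark 2.** If $F=\emptyset$, Assumption 1 is vacuous. Each set in the recursion then has a single weight, so the size does not depend on $K$. This is the fixed-selection case of Zhang et al. (2019), which amounts to deterministic lot-sizing. Theorem 1 permits any number of free scenarios, in addition to arbitrary fixed ones.

The construction also applies to the static model with constant capacity, and there it retains every individual inventory variable.

**Corollary 1.** *Let $M>0$, and let $Z'$ be the set of $(x,y,z,s)$ satisfying (1), (2) and*

$$0\le x_i\le My_i,\qquad y_i\in\{0,1\},\qquad s_{ji}\ge\max\{0,X_i-D_{ji}\}\qquad(i\in N,\ j\in\Omega).$$

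*If any two scenarios cross at most twice, an extended formulation of $\operatorname{conv}Z'$ can be constructed in time polynomial in the input length and $K$.*

*Proof.* Fix $(y,z)$ and take a vertex $(x,s)$ of the remaining polyhedron. Then $s_{ji}=\max\{0,X_i-D_{ji}\}$. Partition $[0,T]$ into maximal intervals in which consecutive values of $X$ differ by $0$ or $M$. Each interval contains some $t$ with $X_t=D_{jt}$ for some $j$, where $X_0=D_{j0}=0$. Otherwise we could shift $X$ on that interval slightly in either direction, with $s$ changing linearly. Hence $X_i$ belongs to

$$\Lambda_i'=\{D_{jt}+rM:\ j\in\Omega,\ t\in[0,T],\ r\in[-T,T],\ D_{jt}+rM\ge\ell_i\}.$$

Use $\Lambda_i'$ in place of $\Lambda_i$, with $F=\Omega$. Keep the steps into $\omega$. Let the other steps be the pairs $((i-1,q),(i,q'))$ with $0\le q'-q\le M$. Their plans have $x_i=q'-q$, any binary $y_i$ with $x_i\le My_i$, and $s_{ji}=\max\{0,q'-D_{ji}\}$.

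The proofs of Propositions 2 and 3 use only chord separation, which still holds because all levels in period $i$ are at least $\ell_i$. A staircase now specifies every $X_i$. Thus $\bigcup_{k\le K}Y_k$ lies in $Z'$ and contains all the vertices above. Its convex hull is given by (10)–(12) with the coordinates $s$ included. Adding the nonnegative orthant in $s$ gives $\operatorname{conv}Z'$. ∎

### 3.3. Three Crossings

The number two in Assumption 1 cannot be increased.

**Theorem 2.** *Consider instances with equiprobable scenarios, demands in $\{0,1,2\}$, and at most three crossings between any two scenarios.*

*(a) SLSCC is strongly NP-hard on these instances, and W[1]-hard with parameter $\kappa$, even if $\alpha=\beta=0$ and all $h_i=1$.*

*(b) For each fixed $\varepsilon\in(0,1)$, there is an infinite family of these instances, with $T=O(m)$, for which every linear extended formulation of $\operatorname{conv}Z$ has $2^{\Omega(m/\log m)}$ inequalities.*

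The costs in (a) satisfy the strengthened Wagner–Whitin condition of Zhang et al. (2019). Part (b) uses no complexity assumption.

## 4. A Branching Algorithm

We now drop Assumption 1. The *conflict graph* has vertex set $\Omega$ and joins two scenarios if they cross at least three times. Let $\tau\le m$ be the size of its smallest vertex cover. By Theorem 1, it suffices to branch on such a cover.

**Algorithm 1.** A branching algorithm for SLSCC

*Initialization:*

1. Compute the conflict graph and a minimum vertex cover $J^*$.
2. Set $\mathcal L=\{(\emptyset,\emptyset)\}$.

*Main loop, while $\mathcal L\ne\emptyset$:*

1. Remove a partial selection $\mathcal C=(J_0,J_1)$ from $\mathcal L$.
2. If some $j\in J^*$ is free, insert $(J_0\cup\{j\},J_1)$. Also insert $(J_0,J_1\cup\{j\})$ if its discarded weight is at most $K$.
3. Otherwise, solve the $\mathcal C$-subproblem by (14), and keep the best solution found so far.

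**Theorem 3.** *The following hold for every instance of SLSCC.*

*(a) Algorithm 1 finds an optimal solution in time $2^\tau$ times a polynomial in the input length and $K$. The same bound holds for the size of an extended formulation of $\operatorname{conv}Z$.*

*(b) For $0<\delta\le1$, a feasible solution with cost at most $1+\delta$ times the optimum can be found in time $2^\tau$ times a polynomial in the input length and $1/\delta$.*

*Proof.* A minimum vertex cover is found within the stated time by branching on the ends of an uncovered edge, with increasing bounds on the depth. The main loop solves at most $2^\tau$ subproblems. They partition $Z$, and each satisfies Assumption 1. Part (a) follows from Theorem 1 and the disjunctive formulation of the union of their convex hulls. Part (b) is proved in the Appendix. ∎

**Remark 3.** Unless P = NP, the dependence on $K$ in the running time of (a) cannot be removed, even without crossings. Take $p=1$, $T=2$, zero first-stage demand, $h_2=1$ and all other costs zero. Let one scenario have weight $K+1$ and demand 1, and let all the others have demand 0. An optimal solution discards the largest possible weight not exceeding $K$, which solves Subset Sum. For two-crossing instances with arbitrary probabilities, part (b) gives a fully polynomial approximation scheme that meets the service level exactly.

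Finally, the exponential factor in Theorem 3(a) has the best possible base.

**Theorem 4.** *Unless the strong exponential time hypothesis fails, there is no $\gamma<2$ for which SLSCC can be solved in time $\gamma^m$ times a polynomial in the input length and $K$. This holds even if $\alpha=0$ and $h$ is constant. The same is therefore true with $\gamma^\tau$ in place of $\gamma^m$.*

## Appendix

**Proof of Proposition 1.** (a) Every plan satisfies (3). Consider a step from $(i,q)$ to $(i',q')$ and a period $t\in[i+1,i']$. Each step produces at least its rise in level during its first period, so $X_t\ge q'$. For a retained scenario $j$ we have $q'\ge D_{ji'}\ge D_{jt}$. The first inequality follows from the definition of a step if $j\in J_0$, and from $(i',q')\notin A_j$ if $j\in F$.

(b) Let $U_i=\max\{D_{ji}:z_j=0\}$, with $U_0=0$. This sequence is nondecreasing, and (1) says that $X_i\ge U_i$. Considering a retained scenario that attains $U_T$ gives

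$$U_T-U_{i-1}\le M_i.\tag{15}$$

Let $1=t_1<\dots<t_r$ consist of period 1 and all periods with positive production. Put $i_0=0$, $i_l=t_{l+1}-1$ for $l<r$, and $i_r=T$. Call lot $l$ *full* if $x_{t_l}=M_{t_l}>0$.

We claim that $X_{i_l}=U_{i_l}$ whenever lot $l$ is not full. If $x_{t_l}=0$, then $l=1$ and both sides vanish. Otherwise $0<x_{t_l}<M_{t_l}$. Suppose that $X_{i_l}>U_{i_l}$, so that the constraints $X_t\ge U_t$ are slack on $[t_l,i_l]$.

- If $l<r$ and lot $l+1$ is not full, we can move a small amount between $x_{t_l}$ and $x_{t_{l+1}}$ in either direction.
- If $l=r$ or lot $l+1$ is full, then (15) shows that these constraints are slack for all $t\ge t_l$. We can change $x_{t_l}$ alone in either direction.

Both cases contradict that $x$ is a vertex, which proves the claim.

After a full lot, cumulative production is at least $U_T$ by (15). Any later lot raises it above $U_T$, and is therefore full by the claim. Consequently every lot that is not full has $x_{t_l}=U_{i_l}-U_{i_{l-1}}$.

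By (15), the points $o,(i_1,U_{i_1}),\dots,(i_r,U_{i_r}),\omega$ form a staircase. The vector $(x,y)$ follows it, and it avoids $A_j$ for every retained $j$. ∎

**Proof of Proposition 2.** Put $\Phi_d(n)=\sum_{i=0}^d\binom ni$. A family *shatters* a set if its intersections with that set include all subsets. We use two known results.

- Every inclusion-maximal family of pairwise chord separated subsets of an ordered $n$-element set has exactly $\Phi_3(n)$ members (Galashin 2018, Theorem 1.2).
- A family of subsets of an $n$-element set that shatters no set of size $d+1$ has at most $\Phi_d(n)$ members (Sauer 1972, Shelah 1972).

Let $\mathcal F$ be a maximal chord separated family on $\Pi$ containing all $A_j$, $j\in F$. For $a<b$, define the *pencil*

$$\mathcal P_{ab}=\{V\subseteq\Pi\setminus\{a,b\}:\ V\cup R\in\mathcal F\text{ for all }R\subseteq\{a,b\}\}.$$

*1. Each pencil has at least $n-1$ members.* We use the standard counting argument for families that attain the Sauer–Shelah bound. Chord separation implies that $\mathcal F$ shatters no four points. Let

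$$\mathcal F^a=\{V\subseteq\Pi\setminus\{a\}:V\in\mathcal F,\ V\cup\{a\}\in\mathcal F\}.$$

Deleting $a$ from the members of $\mathcal F$ leaves $|\mathcal F|-|\mathcal F^a|$ distinct sets. Hence

$$|\mathcal F^a|\ge\Phi_3(n)-\Phi_3(n-1)=\Phi_2(n-1).$$

The family $\mathcal F^a$ shatters no three points, since $\mathcal F$ would shatter them together with $a$. Deleting $b$ in the same way gives

$$|\mathcal P_{ab}|\ge\Phi_2(n-1)-\Phi_2(n-2)=n-1.$$

*2. Each pencil is a chain.* Let $O=\Pi\setminus(\langle a,b\rangle\cup\{a,b\})$, and write $\widehat V=V\mathbin\triangle O$. Suppose that $V,V'\in\mathcal P_{ab}$ have points $v\in\widehat V\setminus\widehat{V'}$ and $v'\in\widehat{V'}\setminus\widehat V$. Consider the cyclic order of $a,b,v,v'$.

If $v,v'$ are both in $O$ or both in $\langle a,b\rangle$, they are adjacent in this order, and one lies in each of $V\setminus V'$ and $V'\setminus V$. Otherwise they are opposite, and both lie in the same one of these differences. In either case, we can add each of $a,b$ to exactly one of $V,V'$ so that the four points alternate. The two resulting sets belong to $\mathcal F$, a contradiction.

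The sets $\widehat V$ are therefore nested. By part 1, they form a complete chain from $\emptyset$ to $\Pi\setminus\{a,b\}$, in which points enter one at a time. Define $\prec_{ab}$ as the order in which the points of $\langle a,b\rangle$ enter. Then $\langle a,b\rangle\setminus V$ is a final segment of $\prec_{ab}$ for every $V\in\mathcal P_{ab}$.

*3. Properties (i) and (ii) hold.* Let $V$ be the member of $\mathcal P_{ab}$ just before $u$ enters. Both $V$ and $V\cup\{u\}$ belong to the pencil, so

$$V\cup R\in\mathcal F\quad\text{for all }R\subseteq\{a,u,b\}.$$

In particular, $V\in\mathcal P_{au}\cap\mathcal P_{ub}$. Since $L^-=\langle a,u\rangle\setminus V$ and $L^+=\langle u,b\rangle\setminus V$, property (i) follows.

Suppose that $A_j$ avoids $a,u$ and contains both $v\in L^-$ and $v'\in L^+\cup\{b\}$. The points $a<v<u<v'$ then violate chord separation of $V\cup\{a,u\}$ and $A_j$. The other half of (ii) follows in the same way from $V\cup\{u,b\}$.

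*4. The orders can be computed in polynomial time.* Start with the family $\{A_j:j\in F\}$ and process the pairs $a<b$ in turn. For the current pair, set $V=O$ and add the four sets $V\cup R$, $R\subseteq\{a,b\}$. These are cyclic intervals, so they are chord separated from every set.

Then repeat the following $n-2$ times. Find a point $v\notin\widehat V\cup\{a,b\}$ such that the family stays chord separated when the four sets $(V\mathbin\triangle\{v\})\cup R$ are added. Add them, and replace $V$ by $V\mathbin\triangle\{v\}$. Such a point exists by parts 1 and 2, applied to any maximal extension of the current family. It is found by testing all points.

Only $O(n^3)$ sets are added, so the procedure is polynomial. In any maximal extension of the final family, each pencil has exactly $n-1$ members, and these are the ones we constructed. Part 3 therefore applies to the computed orders. ∎

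**Instances for Theorems 2 and 4.** Take $p=1$, $\alpha=0$, a constant integer holding cost $h$, and integer setup costs with $\beta_1=0$. Given sets $N_1,\dots,N_\nu\subseteq[2,T]$, create $\nu$ *marked* scenarios of weight 1 with

$$D_{ji}=i+\mathbf 1[i\in N_j].$$

We say that $j$ *marks* the periods in $N_j$. The remaining weight $W-\nu>0$ is carried by *plain* scenarios with $D_{ji}=i$. All demands lie in $\{0,1,2\}$. With $\xi_i=X_i-i$ and $z$ satisfying (2), constraint (1) becomes

$$\xi_i\ge0\quad(i\in N),\qquad\xi_i\ge1-z_j\quad(j\le\nu,\ i\in N_j).\tag{16}$$

We record three facts about these instances.

*Crossings.* Four crossings require three periods of $N_j\setminus N_k$ separated by periods of $N_k\setminus N_j$, for some $j,k$. So if each $N_j$ is an interval or has two elements, any two scenarios cross at most three times.

*Costs.* Let $f=\sum_i\beta_iy_i+h\sum_i\xi_i$, and let $f^*$ be its minimum over the feasible set. This is an integer, because for fixed $(y,z)$ the componentwise smallest feasible $X$ is integral.

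A retained plain scenario holds inventory $\xi_i$, and a retained marked scenario holds between $0$ and $\xi_i$. With (4) at equality, the objective of SLSCC therefore lies between $(1-(\nu+K)/W)f$ and $f$. For an integer $\Theta\ge0$, choose $W=(\nu+K)(\Theta+1)+1$ and $\varepsilon=K/W$. Then

$$\text{the optimum of SLSCC is at most }\Theta\iff f^*\le\Theta.\tag{17}$$

*Choice blocks.* Let $h=2$. A *choice block* consists of $l\ge2$ consecutive periods, numbered locally $1,\dots,l$. Its first period has setup cost zero, and period $i+1$ has setup cost $2i(l-i)-1$.

Suppose that $\xi=0$ just before the block and in its last period. Let the setups after its first period be in periods $i_1+1<\dots<i_r+1$, and put $i_0=0$ and $i_{r+1}=l$. Cumulative production within the block is at least $i_t$ on $[i_{t-1}+1,i_t]$. The block's contribution to $f$ is therefore at least

$$l(l-1)-2\sum_{t=1}^r(i_t-i_{t-1})(l-i_t)+\sum_{t=1}^r\big(2i_t(l-i_t)-1\big)=l(l-1)-r+2\sum_{t=1}^ri_{t-1}(l-i_t).$$

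This equals $l(l-1)$ for $r=0$ and $l(l-1)-1$ for $r=1$. For $r\ge2$ it is at least $l(l-1)+r-2$.

Thus the block contributes at least $l(l-1)-1$. Equality holds precisely for the plans with two lots of sizes $i$ and $l-i$, made in periods 1 and $i+1$, for some $i\in[1,l-1]$. In such a plan, $\xi$ is zero in periods $i$ and $l$ and at least 1 elsewhere in the block.

**Proof of Theorem 2.** (a) We reduce from Clique, as Luedtke et al. (2010) do for general chance constraints. Clique is NP-hard, and W[1]-hard in the clique size $k$. Let the graph be $(\mathcal V,\mathcal E)$, with $k\ge4$ and $|\mathcal E|\ge\binom k2$.

After period 1, create one period for each incidence $(v,e)$, keeping the incidences of each vertex consecutive. For each vertex and each edge, create a scenario that marks its incidences. Each marked set is an interval or a pair, so there are at most three crossings. Put

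$$\beta=0,\qquad h=1,\qquad K=k+\tbinom k2,\qquad\Theta=2|\mathcal E|-k(k-1).$$

Choose $W$ as in (17), using plain scenarios of weight 1. The instance has polynomial size, and $\kappa=K$.

By (16), $f^*\le\Theta$ exactly when we can discard at most $K$ vertices and edges so that at least $k(k-1)$ incidences have both members discarded. The vertices and edges of a $k$-clique achieve this.

Conversely, suppose that $r$ vertices and $s$ edges achieve it. Let $s'$ of these edges have both ends discarded. Then

$$k(k-1)\le s+s',\qquad s'\le\min\{s,\tbinom r2\},\qquad r+s\le K.$$

Hence $s\ge\binom k2$ and $r\le k$. If $r<k$, then $k\ge4$ gives

$$s+s'\le K+\tfrac12r(r-3)<K+\tfrac12k(k-3)=k(k-1),$$

which is impossible. Thus $r=k$ and $s=s'=\binom k2$, so the discarded vertices form a clique. Now apply (17).

(b) Göös et al. (2018, Theorem 1 and the remark after it) construct bounded-degree graphs on $r$ vertices whose stable set polytopes need $2^{\Omega(r/\log r)}$ inequalities in every extended formulation. Take such a graph $(\mathcal V,\mathcal E)$. We may assume that it has no isolated vertex, by attaching pendant vertices if necessary.

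After period 1, create a block of two periods for each vertex $v$, and call its first period $t(v)$. Create a choice block of length 3 for each edge. For each incidence $(v,e)$, create a scenario that marks $t(v)$ and one of the first two periods of the block of $e$. The two ends of $e$ use different periods.

Add plain scenarios of weight 1 until $m=\lceil2|\mathcal E|/\varepsilon\rceil$. Then $K\ge2|\mathcal E|$, both $m$ and $T$ are of order $r$, and there are at most three crossings.

Pass to a face of $\operatorname{conv}Z$ by imposing, in order:

1. $\xi=0$ in period 1 and in the last period of every block;
2. $\xi_{t(v)}=1-z_{(v,e)}$ for every incidence;
3. each choice block contributes exactly 5 to $f$.

Each condition makes tight some inequalities that are valid on the preceding face. Consider a point of $Z$ on the final face. Its vector $(\xi_{t(v)})_{v\in\mathcal V}$ is binary. In the block of an edge $e$, one of the first two periods has $\xi=0$. The scenario $(v,e)$ marking that period is discarded, so $\xi_{t(v)}=0$. The vector is therefore the incidence vector of a stable set.

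Conversely, given a stable set, discard exactly the scenarios $(v,e)$ with $v$ outside it. In the block of $v$, produce $1+\xi_{t(v)}$ and $1-\xi_{t(v)}$. In each choice block, end the first lot at a period marked by a discarded scenario. This gives a point of $Z$ on the face.

The face thus maps affinely onto the stable set polytope. Taking faces and affine images does not increase extension complexity. ∎

**Proof of Theorem 3(b).** It suffices to approximate each subproblem solved by Algorithm 1. Put $\eta_j=\sum_{i>p}h_iD_{ji}$. By trying all scenarios, we may assume that we know a scenario $j^*$ with the largest $\eta_j$ among those retained in an optimal solution. Add $j^*$ to $J_0$, and add all $j$ with $\eta_j>\eta_{j^*}$ to $J_1$. Ignore trials that do not give a partial selection.

With (4) at equality, the cost is $f_1+\pi f_2$, where

$$\pi=\sum_jp_j(1-z_j),\qquad f_2=\sum_{i>p}h_i(X_i-D_{j^*i}),$$

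$$f_1=\sum_i(\alpha_ix_i+\beta_iy_i)+\sum_{i\le p}h_i(X_i-D_{j^*i})+\sum_jp_j(1-z_j)(\eta_{j^*}-\eta_j).$$

For fixed $z$, the cost is nondecreasing in $(x,y)$. We may therefore keep only the componentwise smallest plan of each step. Then $X$ equals the step's final level throughout the step.

Each of $f_1,f_2,\pi$ is now a sum of nonnegative contributions from steps and retained scenarios. Attach these contributions to the rules of (7)–(8). A retained free scenario contributes in the factor $B(\cdot)$ that decides it, and the scenarios in $J_0$ contribute in (8).

Run the recursion without splitting by weight, and apply the standard trimming of states (see Woeginger 2000). Let $\Delta=O(n^3+n^2m)$ be the number of sets in the recursion, and put $\rho=1+\delta/(4\Delta)$. Divide each of the three coordinates into the class $\{0\}$ and the intervals between consecutive powers of $\rho$. For each set, combine the stored triples of the tails of each rule. In each resulting box, keep one triple with the largest $\pi$.

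Induction on the height $t$ of a set shows that every attainable triple $(f_1,f_2,\pi)$ has a stored attainable triple with

$$f_1'\le\rho^tf_1,\qquad f_2'\le\rho^tf_2,\qquad\pi\le\pi'\le\rho^t\pi.$$

Indeed, addition preserves these inequalities, while trimming costs one more factor $\rho$ and never decreases $\pi$.

At the root, the triple representing an optimal solution has $\pi'\ge1-\varepsilon$, so its solution is feasible. Its cost is within a factor $\rho^{2\Delta}\le e^{\delta/2}\le1+\delta$ of the optimum. We return the cheapest feasible stored solution. The logarithms of all nonzero coordinates are polynomially bounded in absolute value, so the number of boxes is polynomial in the input length and $1/\delta$. ∎

**Proof of Theorem 4.** Cygan et al. (2016) prove the following under the strong exponential time hypothesis. For every $\gamma<2$ there is a $k$ such that Hitting Set, with $\nu$ elements and sets of size at most $k$, cannot be solved in time $O(\gamma^\nu)$.

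Take such an instance with nonempty sets and budget $K\le\nu$. After period 1, create a choice block of length $l_e=|e|+1$ for each set $e$. Create one marked scenario for each element, and let the $i$th element of $e$ mark period $i$ of that block. Put $\Theta=\sum_e(l_e(l_e-1)-1)$. Choose $W$ as in (17), and use a single plain scenario of weight $W-\nu$. Then $m=\nu+1$, and all numbers are polynomially bounded.

When minimizing $f$, we may assume that $\xi=0$ in period 1 and at the end of every block. To see this, set $X_1=1$, cap $X$ within each block at the index of its last period, and set up at no cost in its first period. This preserves feasibility and does not increase $f$.

Hence $f^*\le\Theta$ exactly when every block attains its lower bound. By (16) and the equality case for choice blocks, the block of $e$ can do so exactly when some element of $e$ is discarded. By (17), the optimum of SLSCC is at most $\Theta$ if and only if there is a hitting set of size at most $K$. An algorithm as in the theorem would contradict the result of Cygan et al., since the polynomial factor is absorbed by a slightly larger $\gamma<2$. ∎
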